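# Clustering Binary Data by Exclusiveness: the Worst-Case Time to Reach a Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract** The TotDiffVal criterion scores a partition of $n$ vegetation samples into $M$ groups by the exclusiveness of their taxa. Its maximization is NP-hard, and a simulated annealing algorithm that relocates one sample at a time has been proposed for it. We determine how long this algorithm, in exact arithmetic, may take to reach even a local optimum. Let $\Lambda=M+\min\{M,\sqrt n\}\log_2 n$. For large $n$ and $3\le M\le n/2$, we construct a 0/1 matrix of polynomial size and an initial partition from which, with high probability, $2^{\Omega(\Lambda)}$ iterations are needed. This holds for every non-increasing sequence of temperatures in $]0,1]$, measured on the scale of TotDiffVal. The exponent is optimal up to a constant factor, so the worst case is $n^{\Theta(M)}$ when $M\le\sqrt n$. When $M$ is part of the input, we also show that finding a local optimum is PLS-complete.

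## 1 Introduction

Vegetation samples (relevés) are often classified by looking for groups that can be told apart by the taxa they lack. Monteiro-Henriques (2025) turned this idea into a criterion, TotDiffVal, and Cerdeira and Monteiro-Henriques (2026) studied its maximization over partitions into $M$ groups. They established NP-hardness, gave integer linear models for $M=2$, and proposed heuristics for general $M$. The best values in their comparison of heuristics came from a simulated annealing (SA) algorithm, which they note may be slow on large tables.

NP-hardness leaves room for a modest improvement of this algorithm. One could hope for a cooling schedule that always reaches, in a short time, a partition that cannot be improved by relocating one relevé. We determine the worst-case cost of this guarantee.

Local optima are known to be hard to find when the input contains large weights. Local search for Max-Cut is complete for the class PLS of Johnson et al. (1988), as shown by Schäffer and Yannakakis (1991), and may take exponentially many steps (Monien and Tscheuschner, 2010; Michel and Scott, 2024). Manthey et al. (2024) obtained similar results for $k$-means. A vegetation table has no weights, but sums of fractions with small denominators can take their place. This idea appears in Wojtczak (2018) and, for local search in proportional approval voting, in Kraiczy and Elkind (2024). The work closest to ours is the preprint arXiv:2612.20810, which proves that this voting problem is PLS-complete with unweighted ballots.

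Long improving sequences do not by themselves bound the running time of SA, which can leave them by accepting a worse solution. The unconditional bounds for general cooling schedules that we know of (Sasaki and Hajek, 1988; Chen et al., 2023) concern optimal or approximately optimal solutions of other problems. We know of no earlier bound on the time to reach a local optimum of TotDiffVal.

The setting is as follows. Let $A$ be an $m\times n$ matrix with 0/1 entries and no zero row. We identify a row (taxon) with the set $R$ of columns (relevés) in which it occurs. Let $S=(G_1,\dots,G_M)$ be a partition of the columns into $M\ge2$ nonempty groups, of sizes $n_k$. If $R$ meets $e$ groups, and the groups it misses have total size $z$, its DiffVal is

$$f_R(S)=\frac ze\sum_{k=1}^M\frac{|R\cap G_k|}{n_k(n-n_k)}.\tag{1}$$

We have $0\le f_R\le1$, since $z\le n-n_k$ whenever $R$ meets $G_k$. TotDiffVal is the sum of (1) over the rows.

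A *move* transfers one column from a group of size at least two to another group. A partition is a *local optimum* if no move increases TotDiffVal, and an *ascent* is a sequence of moves that each increase it. At iteration $i$, the SA algorithm of Cerdeira and Monteiro-Henriques (2026, Section 4) draws a move uniformly. It accepts the move with probability $\min\{1,\exp(\Delta/T_i)\}$, where $\Delta$ is the change in TotDiffVal. We assume exact arithmetic and allow every schedule

$$1\ge T_1\ge T_2\ge\dots>0,\tag{2}$$

which includes the geometric schedules of that section.

Let $\Lambda=M+\min\{M,\sqrt n\}\log_2n$. We prove the following.

R1) On every matrix and from every start, SA at low enough temperatures visits a local optimum within $m2^{7\Lambda}$ iterations, with probability at least $1/2$.

R2) For large $n$ and $3\le M\le n/2$, there are a matrix with $n^{O(1)}$ rows and an initial partition such that, under every schedule (2), SA needs $2^{\Omega(\Lambda)}$ iterations with high probability.

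R3) For fixed $\varepsilon>0$, with $M\le n^\varepsilon$ part of the input, finding a local optimum is PLS-complete and computing the maximum is $\mathrm{FP}^{\mathrm{NP}}$-complete.

The constants in R2 do not depend on $M$. Its proof keeps $M-2$ groups frozen and uses their denominators in (1) to represent weights of $\Omega(\Lambda)$ bits. With these weights, the other two groups run a counter. While the temperature is high enough to break the rules of the counter, the algorithm cannot sense where the optimum lies. Once it can sense this, it has to follow the counter step by step.

Section 2 proves R1. Section 3 describes how a polynomial is encoded in a matrix, with the details deferred to the Appendix. Sections 4 and 5 prove R2 and R3.

## 2 An upper bound

The groups of an $M$-partition have at most $d=\min\{M,\lfloor\sqrt{2n}\rfloor\}$ distinct sizes, so there are at most $n^d$ possibilities for the set $\Sigma$ of sizes. By (1), TotDiffVal lies in $[0,m]$ and becomes an integer when multiplied by

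$$\operatorname{lcm}(1,\dots,M)\prod_{h\in\Sigma}h(n-h)\le3^Mn^{2d}.$$

Here we used $\operatorname{lcm}(1,\dots,M)<3^M$ (Hanson, 1972). Hence TotDiffVal takes at most $2m3^Mn^{3d}\le m2^{5\Lambda}$ values.

Suppose that all worsening moves are rejected. Until a local optimum is reached, each iteration gives an improvement with probability at least $1/(nM)$. The expected number of iterations is therefore at most $nM\cdot m2^{5\Lambda}\le m2^{7\Lambda}/4$. By Markov's inequality, $m2^{7\Lambda}$ iterations suffice with probability at least $3/4$. At low enough temperatures, SA accepts a worsening move during that time with probability at most $1/4$. We thus have the following result.

**Proposition 1** *Every ascent has fewer than $m2^{5\Lambda}$ moves. If $T_1$ is small enough in (2), then from every initial partition SA visits a local optimum within $m2^{7\Lambda}$ iterations with probability at least $1/2$.* □

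## 3 Encoding a polynomial in a matrix

Let $q\ge10$ and $M\ge3$. Divide the $n$ columns into nonempty *blocks* $B_1,\dots,B_{M-2}$ and a set

$$W=\{o\}\cup\{x^+,x^-:x=0,\dots,q-1\},$$

consisting of $q$ *pairs* and one extra column $o$. Let $J$ be the number of blocks of size one, and put

$$L=\operatorname{lcm}\bigl(1,\dots,J+2,\;n-|B_1|,\dots,n-|B_{M-2}|\bigr).$$

An $M$-partition is *framed* if every block is a group. It is *balanced* if, in addition, the two groups that partition $W$ have sizes $q$ and $q+1$. We call these the smaller and the larger group.

For a balanced partition and $u\in W$, let $\ell_u=1$ if $u$ is in the larger group, and $\ell_u=0$ otherwise. The *spin* of pair $x$ is

$$s_x=\ell_{x^+}-\ell_{x^-}\in\{-1,0,1\}.$$

If $\nu$ pairs lie inside the smaller group, counting columns shows that $\nu+1-\ell_o$ pairs lie inside the larger one. A balanced partition is *legal* if $\nu=0$ and $s_0\ne0$.

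**Proposition 2** *Let $E(s_0,\dots,s_{q-1})$ be a multilinear polynomial whose monomials have degrees in $\{2,4,\dots,10\}$ and whose coefficients are integers of absolute value at most $n^2L$. In time $n^{O(1)}$ one can construct a matrix on these $n$ columns, with $n^{O(1)}$ rows, and rationals $\gamma$ and $\eta>0$, such that:*

*i) $\mathrm{TotDiffVal}=\gamma+\eta E(s)$ on legal partitions.*

*ii) Every move from a legal to an illegal partition decreases TotDiffVal by at least $n$.*

*iii) If all blocks have size one, $q$ is even, and $E=\sum_{x<y}w_{xy}s_xs_y$ with every $w_{xy}$ odd, then every local optimum is legal and has no zero spin.*

The proof is in the Appendix.

The *state* of a legal partition is the vector $t=(s_0s_1,\dots,s_0s_{q-1})$. It has at most one zero entry, so it is a vertex of the cube $\{-1,1\}^{q-1}$ or the midpoint of an edge. Joining each midpoint to its two ends gives a graph that we call the *subdivided cube*.

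A move between balanced partitions exchanges the roles of the smaller and the larger group. It negates every spin except that of the pair, if any, containing the moved column. The moves between legal partitions are therefore as follows.

- At a vertex, $o$ is in the larger group, and moving it leaves $t$ unchanged. For each $x\ge1$, moving the member of pair $x$ that lies in the larger group sets $t_x=0$.
- At a midpoint with $t_x=0$, pair $x$ is in the larger group. Only $x^+$ and $x^-$ can be moved, and these two moves lead to the two ends of the edge.

Every legal partition has $(n-J)(M-1)$ moves in total. Hence, until SA accepts an illegal move, its state walks on the subdivided cube, and each neighbouring state is proposed with the same fixed probability.

To estimate $L$ we use the partial fraction identity

$$\frac1{r\binom ar}=\sum_{i=0}^{r-1}\frac{(-1)^{r-1-i}\binom{r-1}i}{a-i},\qquad 1\le r\le a.$$

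Multiplying by the least common multiple of the denominators on the right gives a positive integer. Thus

$$\operatorname{lcm}(a-r+1,\dots,a)\ge\binom ar,\qquad \operatorname{lcm}(1,\dots,a)\ge\frac{2^a}{a+1}.\tag{3}$$

## 4 A lower bound for simulated annealing

### 4.1 A counter

A *configuration* $\xi$ has $6b$ bits. They form $b$ *switches* $(u_i,v_i)\in\{0,1\}^2$ and $b$ *words* $c_1,\dots,c_b\in\{0,1\}^4$. Put $y_i=v_i-u_i$. A *flip* changes one bit.

We identify the words

$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001$$

with $0,1,\dots,7$. Two of them differ by a flip exactly when they are consecutive modulo 8. Consider the lists

$$I_0=(0),\qquad I_1=(0,1,2,3,4),\qquad I_2=(4),\qquad I_3=(4,5,6,7,0).$$

Each word selects the list allowed for the word below it. Let $\varphi_b=1$. For $j<b$, let $\varphi_j=c_{j+1}\bmod4$ if $c_{j+1}$ is one of the eight words, and $\varphi_j=0$ otherwise.

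Let $d_j$ be the Hamming distance from $c_j$ to $I_{\varphi_j}$. Let $p_j\in\{0,\dots,4\}$ be the position of $c_j$ in that list, counted from 0, with $p_j=0$ if it does not occur. Let $d_0$ be the number of $i$ with $y_i=0$ if $c_b\ne0$, and let $d_0=0$ if $c_b=0$. Define

$$V=d_0+(b+1)\sum_{j=1}^b5^{j-1}d_j,\qquad P=\sum_{j=1}^b5^{j-1}p_j.$$

We call $\xi$ *valid* if $V=0$. Note that $V<V^*:=(b+1)5^b$. Writing $|\xi|$ for the number of ones in $\xi$, put

$$H=V\cdot(V^*+|\xi|),\qquad \Phi=\Bigl(2\sum_iy_i-2b+1\Bigr)(1+P).$$

The first factor of $\Phi$ is $1$ when all $y_i=1$, and is negative otherwise. We have $|\Phi|\le\Phi^*:=4b5^b$. The function to be encoded is

$$\Psi=\Phi-KH,\qquad K=4\cdot8^b\,\Phi^*.$$

Let $\xi^*$ be the configuration with all $y_i=1$, $c_b=4$, and all other words equal to $0$. We will prove that:

i) A flip leaves $H$ unchanged only if both its ends are valid. No flip leaves $\Psi$ unchanged, and every $\xi\ne\xi^*$ has a flip that increases $\Psi$.

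ii) A walk through valid configurations, from one with some $y_i\le0$ to $\xi^*$, has at least $2^{b+1}$ flips.

**Lemma 3** *Statement i) holds.*

*Proof.* If a flip decreases $V$, the new value of $H$ is at most $(V-1)(V^*+|\xi|+1)<H(\xi)$. If it keeps a positive $V$ unchanged, it changes $H$ by $\pm V$. This proves the first assertion. Since $K>2\Phi^*$, a flip that changes $H$ changes $\Psi$ in the opposite direction.

Consider a flip between valid configurations. If it affects a switch, it changes $\Phi$ by $\pm2(1+P)$. If it affects $c_j$, it changes $p_j$ by $\pm1$, changes $p_{j-1}$ (when $j>1$) by at most 4, and leaves the other positions unchanged. Then $P$ moves strictly in the direction of $p_j$, and again $\Phi$ changes. This proves the second assertion.

Suppose $\xi$ is invalid. If $d_j>0$ for some $j\ge1$, flip a bit of $c_j$ so as to decrease $d_j$. Among $d_1,\dots,d_b$, only $d_{j-1}$ can increase, and by at most 4. Thus $\sum_j5^{j-1}d_j$ decreases, while $d_0$ increases by at most $b$. If only $d_0$ is positive, flip a bit of a switch with $y_i=0$. In both cases $V$ decreases, so $\Psi$ increases.

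Suppose now that $\xi$ is valid. If $\varphi_j$ is even and $j>1$, then $c_j\in\{0,4\}$ and $\varphi_{j-1}=0$. Hence the indices with $\varphi_j$ odd form an interval $\{a,\dots,b\}$. If $a>1$, then $p_a$ is even, and if $a<b$, then $p_{a+1}$ is odd.

For odd $\varphi$, the list $I_\varphi$ begins with the entry of $I_{\varphi-1}$ and ends with the entry of $I_{\varphi+1}$, indices taken modulo 4. The following flips therefore keep $d_1=\dots=d_b=0$.

- *Forward.* If $p_a<4$, replace $c_a$ by the next entry of its list. If $p_a=4$ and $a<b$, do this to $c_{a+1}$ instead.
- *Backward.* If $p_a>0$, replace $c_a$ by the previous entry of its list. If $p_a=0$ and $a<b$, do this to $c_{a+1}$ instead.

A forward flip increases $P$ and exists unless $c_b=4$. A backward flip decreases $P$ and exists unless $c_b=0$.

If all $y_i=1$ and $\xi\ne\xi^*$, then $c_b\ne4$, and a forward flip preserves validity and increases $\Phi$. If some $y_i<1$ and $c_b\ne0$, then no $y_i$ is zero, and a backward flip does the same. If some $y_i<1$ and $c_b=0$, a flip that increases this $y_i$ does the same. □

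**Lemma 4** *Statement ii) holds.*

*Proof.* We claim that a valid walk, during which $\varphi_j$ is constant and odd and $p_j$ goes from 0 to 4, flips $c_1$ at least $2^{j+1}$ times. This is clear for $j=1$.

For $j>1$, we have $\varphi_{j-1}=p_j\bmod4$ throughout the walk, and $p_j$ changes by at most one per flip. Consider the interval between the first visit to $p_j=2$ and the last preceding visit to $p_j=0$. Inside it $\varphi_{j-1}=1$, and validity at its ends forces $c_{j-1}$ to go from 0 to 4. Likewise, between the first visit to $p_j=4$ and the last preceding visit to $p_j=2$, we have $\varphi_{j-1}=3$, and $c_{j-1}$ goes from 4 to 0. These intervals share no flip, so the claim follows by induction.

The walk in ii) visits a valid configuration with $y_i=0$, where necessarily $c_b=0$. It ends with $c_b=4$, so the claim applies with $j=b$. □

### 4.2 The matrix

Let $n$ be large, $3\le M\le n/2$ and $\mu=\min\{M,\sqrt n\}$. Put

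$$b=\lfloor\Lambda/100\rfloor,\qquad q=6b+1,\qquad r=\lfloor(\mu-3)/2\rfloor.$$

Since $3\log_2n\le\Lambda\le n$, the number $b$ is large and $|W|\le n/4$. Take $r$ blocks of sizes $2,\dots,r+1$, which use at most $n/8$ columns, and $J=M-3-r$ blocks of size one. The remaining columns, at least $n/8$ of them, form the last block. By (3),

$$L\ge\binom{n-2}r\ge n^{r/2},\qquad L\ge\frac{2^{J+2}}{J+3}\ge\frac{2^{M/2}}n.$$

Hence $n^2L\ge\max\{n^{\mu/4},2^{M/2}\}\ge2^{\Lambda/8}$.

Identify the bits of $\xi$ with the numbers $(1+t_x)/2$. The function $\Psi$ is a sum of integer-valued functions of at most nine bits each. Therefore $2^9\Psi$ is a multilinear polynomial in $t$, of degree at most nine, with integer coefficients. Each coefficient is an average of values $\pm2^9\Psi(\xi)$, so its absolute value is at most

$$2^9\max|\Psi|=O(b^3\,1000^b)\le2^{11b}\le n^2L.$$

Delete the constant term, write $s_x$ for $t_x$, and multiply each monomial of odd degree by $s_0$. The resulting polynomial $E$ satisfies the hypotheses of Proposition 2 and equals $2^9\Psi$, up to a constant, on legal partitions. Here $\Psi$, $H$, $\Phi$ and the $y_i$ are extended to midpoints by averaging.

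Let $A$ be the matrix given by Proposition 2. Let $S_0$ be a legal partition whose state is the configuration with all bits zero.

**Proposition 5** *For all sufficiently large $n$ and all $3\le M\le n/2$, the matrix $A$ has $n$ columns and at most $n^C$ rows, where $C$ is an absolute constant. Under every schedule (2), the probability that SA started at $S_0$ visits a local optimum within $2^{\Lambda/300}$ iterations is at most $2^{-\Lambda/300}$. Moreover, every ascent from $S_0$ to a local optimum has more than $2^{\Lambda/300}$ moves.*

*Proof.* By Lemma 3, a legal partition can be a local optimum only if its state is $\xi^*$. Midpoints are excluded because their two ends have different values of $\Psi$.

Call a midpoint valid if both its ends are valid. Every step in the subdivided cube has $|\Delta\Phi|\le\Phi^*$. By Lemma 3, a step from or to an invalid state has $|\Delta H|\ge1/2$. In particular, a step from a valid to an invalid state has

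$$\Delta\Psi\le\Phi^*-K/2\le-8^b\Phi^*.\tag{4}$$

An ascent from $S_0$ therefore stays legal and valid, and Lemma 4 gives the last assertion.

We now follow SA for $N=\lfloor2^{b/2}\rfloor$ iterations. By Proposition 2 ii) and $T_i\le1$, it accepts an illegal move with probability at most $Ne^{-n}\le N4^{-b}$. At this cost we may assume that all illegal moves are rejected.

The states $X_0,X_1,\dots$ then form the walk described in Section 3. Its acceptance probabilities are $\min\{1,\exp(\Delta\Psi/\theta_i)\}$, where $\theta_i=T_i/(2^9\eta)$. Let $Y_0,Y_1,\dots$ be the same walk with $\Psi$ replaced by $-KH$.

Both $H$ and the initial state are invariant under exchanging the two bits of any switch. So is the distribution of each $Y_i$. The event that $y_1,\dots,y_b$ are all positive has $2^b$ disjoint images under these exchanges. Hence

$$\Pr[\,y_1,\dots,y_b>0\text{ at }Y_i\text{ for some }i\le N\,]\le N2^{-b}.\tag{5}$$

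Put $\theta^*=4^b\Phi^*$. Let $\tau$ be the first $i\ge0$ such that $X_i$ is valid and $\theta_{i+1}<\theta^*$, with $\tau=\infty$ if there is none. For $i<\tau$, we claim that the two walks accept any given step from $X_i$ with probabilities that differ by at most $4^{-b}$.

If $\theta_{i+1}\ge\theta^*$, this holds because $\min\{1,e^z\}$ is 1-Lipschitz in $z$. Otherwise $X_i$ is invalid, so

$$\Delta\Psi=-(1+\delta)K\Delta H,\qquad|\delta|\le2\Phi^*/K\le4^{-b}.$$

If $\Delta H<0$, both walks accept. If $\Delta H>0$, put $z=K\Delta H/\theta_{i+1}$. Then

$$|e^{-(1+\delta)z}-e^{-z}|\le|\delta|\,ze^{-z/2}\le|\delta|,$$

whatever the temperature. This proves the claim. The walks can thus be coupled so that they agree up to time $\min\{\tau,N\}$, except with probability $N4^{-b}$.

After time $\tau$ all $\theta_i$ are below $\theta^*$, by (2). By (4), the probability that $X$ then leaves the valid states by time $N$ is at most $N\exp(-2^b)\le N4^{-b}$.

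Suppose that none of these exceptional events occurs, including the one in (5). Up to time $\min\{\tau,N\}$, every state of $X$ has some $y_j\le0$, and so differs from $\xi^*$. If $\tau<N$, the walk continues through valid states from $X_\tau$. This state is a valid vertex with some $y_j\le0$, or is adjacent to one. By Lemma 4, reaching $\xi^*$ takes at least $2^{b+2}-1>N$ further steps.

A local optimum is therefore visited within $N$ iterations with probability at most

$$N(2^{-b}+3\cdot4^{-b})\le4\cdot2^{-b/2}.$$

Since $b=\lfloor\Lambda/100\rfloor$ is large, the result follows. □

## 5 Arbitrary algorithms

Proposition 5 concerns one algorithm and one initial partition. Part iii) of Proposition 2 gives conditional lower bounds without these restrictions.

Let $E_0=\sum_{x<y}w_{xy}s_xs_y$, with $s_x=\pm1$ and integer coefficients written in binary. Finding a vector at which no flip increases $E_0$ is the Max-Cut local search problem, which is PLS-complete (Schäffer and Yannakakis, 1991).

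Computing $\max E_0$ is hard for $\mathrm{FP}^{\mathrm{NP}}$, the class of functions computable in polynomial time with an NP oracle. Indeed, computing the length of a shortest travelling salesman tour is complete for this class (Krentel, 1988). That length is the minimum of a quadratic polynomial in 0/1 variables assigning cities to positions, once the squared violations of the assignment constraints are given a large penalty. Replace each variable by $(1+s_*s_x)/2$, with one extra spin $s_*$, and multiply by $-4$. This gives a form $E_0$ plus a constant.

**Proposition 6** *Fix $\varepsilon>0$, and let $M\le n^\varepsilon$ be part of the input. Finding a local optimum of TotDiffVal is PLS-complete, and computing its maximum value is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

*Proof.* Multiplying TotDiffVal by $\operatorname{lcm}(1,\dots,n)^3$ gives integers of polynomial length. This shows membership in PLS and, by binary search, in $\mathrm{FP}^{\mathrm{NP}}$.

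Given $E_0$, choose the least $M\ge3$ with $2^M/(M+1)\ge\max|w_{xy}|$, and take $M-2$ blocks of size one. Add spins that do not occur in $E_0$, one of them being $s_0$, until $q\ge10$ is even and $n=2q+M-1\ge M^{1/\varepsilon}$. Put

$$E=\sum_{0\le x<y<q}(2q^2w_{xy}+1)s_xs_y.$$

The coefficients are odd. By (3) and $n>2q$, they are at most $n^2L$ in absolute value. Apply Proposition 2.

A local optimum of TotDiffVal is legal and has no zero spin. For $x\ge1$, the move that sets $t_x=0$ changes $E$ by half the effect of flipping $s_x$, so no such flip increases $E$. A flip changes $E-2q^2E_0$ by less than $2q$. Hence no flip increases the integer-valued function $E_0$, which proves PLS-hardness.

A global optimum is also a local optimum, and every vertex of the cube is the state of a legal partition. The maximum of TotDiffVal is therefore $\gamma+\eta\max E$. Since $|E-2q^2E_0|<q^2$, the integer nearest to $\max E/(2q^2)$ is $\max E_0$. □

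## 6 Concluding remarks

For $3\le M\le n/2$, Propositions 1 and 5 determine the worst-case time for SA to reach a local optimum on tables of polynomial size, up to a constant factor in the exponent. It is $n^{\Theta(M)}$ for $M\le\sqrt n$, and $2^{\Theta(n)}$ when $M$ is proportional to $n$. Choosing the schedule (2) separately for each table does not change this order. By Proposition 6, no randomized polynomial-time method finds a local optimum with probability at least $1/2$ on all inputs $(A,M)$, unless every problem in PLS has such an algorithm.

The unconditional bound has a limited scope. The initial partition is part of the construction, and random starts and reheating are not covered. The R package diffval works with TotDiffVal$/m$, and on that scale (2) covers temperatures up to $1/m$. We have not tried to optimize the constants.

The hard instances also rely on very small improvements. An ascent that only accepts gains of at least $\delta$ stops within $m/\delta$ moves. Local optimality up to a stated tolerance is thus a guarantee that an efficient implementation can offer.

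## 7 Appendix

### 7.1 Proof of Proposition 2

For a balanced partition put $\pi=\nu+1-s_0^2$. This nonnegative integer is zero exactly on legal partitions.

We will construct, in polynomial time, four families of $n^{O(1)}$ rows, with repetitions allowed. Their total DiffVals $F_1,\dots,F_4$ will have the following properties.

a) $F_1=M-2$ on framed partitions, and $F_1\le M-2-1/n$ on all others. If all blocks have size one, every partition that is not framed has a move increasing $F_1$ by at least $1/n^2$.

b) $F_2$ is constant on balanced partitions. In a framed partition that is not balanced, every move from the larger to the smaller part of $W$ increases $F_2$ by at least $1/(2n^4)$.

c) On balanced partitions, $F_3=\text{const}-\lambda\pi$ for some integer $\lambda\ge1$.

d) On balanced partitions, $F_4=\text{const}+\eta E(s)$ for some rational $\eta>0$.

To form the matrix, start with the fourth family. Then, for $h=3,2,1$ in turn, append $2n^4(n+m')$ copies of family $h$, where $m'$ is the number of rows already placed. The result has $n^{O(1)}$ rows. Since every row has value in $[0,1]$, a change of at least $1/(2n^4)$ in $F_h$ outweighs, by at least $n$, any change in the rows placed earlier.

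Part i) follows from a)–d). A move from a legal to an illegal partition either destroys the frame, or keeps the frame and destroys the balance, or keeps both and increases $\pi$. Part ii) follows, respectively, from a), from b) applied to the reverse move, and from c).

Under the hypotheses of iii), a local optimum is framed by a) and balanced by b). Suppose it has a zero spin. Since the larger group contains $\nu+1-\ell_o\ge\nu$ pairs, it contains some pair $x$. Moving $x^+$ or $x^-$ to the smaller group replaces $\nu$ by $\nu-\ell_o$ and does not increase $1-s_0^2$. If $\pi$ decreases, the move improves TotDiffVal.

Otherwise $\ell_o=0$, and both moves preserve $\pi$. Exactly $2\nu+1$ spins are zero. As $q$ is even, the number of nonzero spins is odd, and so $\sum_{y\ne x}w_{xy}s_y$ is odd (writing $w_{yx}=w_{xy}$). The two moves change $E$ by plus and minus this sum, so one of them improves TotDiffVal. In both cases we have a contradiction. Hence no spin is zero and the partition is legal, which proves iii).

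It remains to construct the four families. Write $n'=n-2q-1\ge1$.

**Lemma 7** *The rows $B_1,\dots,B_{M-2}$ satisfy a).*

*Proof.* If $B$ is a group, then $f_B=1$. If $B$ is a proper subset of a group $G_k$, then $f_B=|B|/n_k\le1-1/n$. If $B$ meets several groups, then $z\le n-n_k-1$ for each of them, and (1) gives $f_B\le1-1/n$.

If all blocks have size one, $F_1$ is the sum, over the groups, of the proportion of block columns in the group. Some group $G'$ has no block column. If the partition is not framed, some group $G$ has size $h\ge2$ and contains $r\ge1$ block columns. If $r<h$, moving a column of $W$ from $G$ to $G'$ gains $r/(h-1)-r/h\ge1/n^2$. If $r=h$, moving any column from $G$ to $G'$ gains $1/(|G'|+1)\ge1/n$. □

**Lemma 8** *The two-element subsets of $W$ satisfy b).*

*Proof.* Suppose a framed partition divides $W$ into parts of sizes $h$ and $h'$. Summing (1) gives

$$F_2=(h-1)+(h'-1)+\frac{n'}2\left(\frac h{n'+h}+\frac{h'}{n'+h'}\right).$$

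If $h\ge h'+2$, a move from the first part to the second gains

$$\frac{n'^2}2\left(\frac1{(n'+h')(n'+h'+1)}-\frac1{(n'+h-1)(n'+h)}\right)\ge\frac1{2n^4}.\qquad\square$$

The last two families use rows $Q\cup U$, where $Q$ is a set of block columns, $U\subseteq W$ and $1\le|U|\le10$. For fixed $Q$ and $k$, the sum of $f_{Q\cup U}$ over all $k$-subsets $U$ of $W$ is constant on balanced partitions. Adding copies of this sum removes negative multiplicities. We may therefore use integer multiplicities of either sign, provided they are polynomially bounded. From now on all partitions are balanced.

Let $Q$ meet $j$ blocks, of total size $h$, and put

$$\sigma=\sum_B\frac{|Q\cap B|}{|B|(n-|B|)},\qquad\alpha=\frac1{q(n-q)},\qquad\beta=\frac1{(q+1)(n-q-1)}.$$

Suppose $|U|=k\ge2$ is even and $i$ columns of $U$ are in the larger group. By (1), $f_{Q\cup U}=g(i)$, where

$$g(0)=\frac{(n-h-q)(\sigma+k\alpha)}{j+1},\qquad g(k)=\frac{(n-h-q-1)(\sigma+k\beta)}{j+1},$$

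$$g(i)=\frac{(n'-h)(\sigma+(k-i)\alpha+i\beta)}{j+2}\qquad(0<i<k).$$

Write $f_{Q\cup U}$ as a multilinear polynomial in the $\ell_u$, $u\in U$. The coefficient of $\prod_{u\in U}\ell_u$ is $\sum_i(-1)^i\binom kig(i)$. Such an alternating sum vanishes on affine functions of $i$, so the coefficient equals

$$\kappa_k(Q)=g(0)+g(k)-\frac{(n'-h)(2\sigma+k\alpha+k\beta)}{j+2}.\tag{6}$$

In particular,

$$\kappa_k(\emptyset)=\frac kq+\frac k{q+1}-\frac{kn'(\alpha+\beta)}2>0,$$

since $n'\alpha<1/q$ and $n'\beta<1/(q+1)$.

**Lemma 9** *There is a family satisfying c).*

*Proof.* We have $f_{\{u\}}=1/q-\ell_u/(q(q+1))$. With $Q=\emptyset$ and $k=2$,

$$f_{\{u,v\}}=g(0)+(g(1)-g(0))(\ell_u+\ell_v)+\kappa_2(\emptyset)\ell_u\ell_v.$$

These equations express $\ell_u$ and $\ell_u\ell_v$ in terms of row values. The coefficients do not depend on $u$ and $v$, and have polynomially bounded numerators and denominators. Now $\pi$ is a quadratic polynomial in the $\ell_u$, with polynomially bounded integer coefficients. Multiplying it by a common denominator $\lambda$ gives the result. □

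**Lemma 10** *There is a family satisfying d).*

*Proof.* Let $X$ be a set of $k$ pairs, with $k\in\{2,4,\dots,10\}$. Choose one column from each pair in all possible ways, and sum with signs. All monomials that miss a pair cancel, leaving

$$\sum_{\epsilon\in\{+,-\}^X}\Bigl(\prod_{x\in X}\epsilon_x\Bigr)f_{Q\cup\{x^{\epsilon_x}:x\in X\}}=\kappa_k(Q)\prod_{x\in X}s_x.\tag{7}$$

For fixed $k$, call a number *available* if it is an integer combination of $n^{O(1)}$ numbers $\kappa_k(Q)$, with polynomially bounded coefficients. The numerator $a_k$ of $\kappa_k(\emptyset)$ is available, positive and polynomially bounded. Put $D=q(q+1)(n-q)(n-q-1)$, so that $D\alpha$ and $D\beta$ are integers. We use two kinds of sets $Q$.

First let $Q$ be a single column of a block of size $h$. Then $j=1$ and $\sigma=1/(h(n-h))$. The coefficient of $\sigma$ in (6) is $(2(n-h)+2q+1)/6$, so

$$6hD\,\kappa_k(Q)\equiv\frac{(2q+1)D}{n-h}\pmod1.\tag{8}$$

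Next let $Q$ be a union of $j$ blocks of size one, $0\le j\le J$. Then $h=j$ and $\sigma=j/(n-1)$. Multiplication by $(j+1)(n-1)D$ makes $g(0)$ and $g(k)$ integers. Reducing the numerator of the last term of (6) modulo $j+2$ gives

$$(j+1)(n-1)D\,\kappa_k(Q)\equiv\frac{Z_k}{j+2}\pmod1,\tag{9}$$

where

$$Z_k=(n'+2)D\bigl(k(n-1)(\alpha+\beta)-4\bigr).$$

The integer $Z_k$ does not depend on $j$. It is nonzero, because $\alpha,\beta\le2/(qn)$ and $k\le q$.

The integers omitted in (8) and (9) are polynomially bounded. After multiplication by $a_k$, they can be cancelled using $\kappa_k(\emptyset)$. Put

$$C_k=a_k(2q+1)D|Z_k|=n^{O(1)}.$$

Then $C_k/d$ is available for every $d$ in the set

$$\mathcal D=\{1,\dots,J+2\}\cup\{n-|B_1|,\dots,n-|B_{M-2}|\}.$$

The integers $L/d$, $d\in\mathcal D$, have greatest common divisor 1. For any integer $w$ with $|w|\le n^2L$, Euclid's algorithm therefore finds, in polynomial time, integers $z_d$ with

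$$\frac wL=\sum_{d\in\mathcal D}\frac{z_d}d.$$

Transferring integer parts to $z_1$, we may assume that $0\le z_d<d$ for $d>1$. Then $|z_1|\le n^2+n$. Hence $C_kw/L$ is available.

Finally, let $\eta=C_2C_4C_6C_8C_{10}/L$. If $w$ is the coefficient of a monomial of degree $k$ in $E$, then $\eta w$ is available for that $k$. Applying (7) to each of the at most $n^{10}$ monomials gives the required family. □
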